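# When random trees collide: Steiner forest reliability to within a constant power

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *generalized Steiner reliability problem*, the edges of an undirected network fail independently, and we want the probability $R$ that every one of a list of node pairs stays connected. We give a randomized polynomial-time algorithm whose estimate lies between $(1-\varepsilon)R^C$ and $R$, where $C$ is a large absolute constant. If the pairs involve $k$ nodes, the exponent $C$ can be replaced by $2$ at the price of a factor $k^{-O(k)}$, or $2^{-O(k)}$ when all $k$ nodes must be connected together.

The guarantee rests on an approximate min-max equality between $\ln(1/R)$ and the maximum value of a "soft" packing of cuts, and on a new inequality for percolation on arbitrary finite graphs: $R$ is exponentially small in the expected number of components that separate a pair.

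## 1 Introduction: On trusting a network

Suppose you have inherited a network and its clients. The network is a connected undirected graph, and each edge $e$ survives independently with probability $p_e>0$. Each client needs a path between two distinct nodes, called a *site pair*. There are $k$ sites in all. You are asked for the probability $R$ that every client is served. Write $L=\ln(1/R)$.

Agrawal, Klein and Ravi [1] raised this problem alongside their algorithm for building a cheap network. They proved that the cheapest network and the largest packing of cuts agree to within a factor of two. They also suggested multiplying the survival probabilities of the packed cuts to get a heuristic upper bound on $R$.

Is there an approximate min-max equality for the reliability itself? The heuristic does not supply one. Join two sites by $n$ disjoint paths of length $2\log_2 n$, with every $p_e=1/2$. Then $R\le 1/n$, but every cut has at least $n$ edges, and the heuristic returns $1-o(1)$.

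Two-terminal reliabilities can now be approximated [8], so you might instead build a Steiner forest in the metric $-\ln\Pr[u\text{ is connected to }v]$. This fails too. When all nodes of a complete graph must be connected and $p_e=1/(2k)$, that forest costs at least $(k-1)\ln k$, whereas $L=O(k)$.

The remedy is to let each connection take the earlier ones for granted. A *link* is a pair of sites, not necessarily adjacent. A *plan* is a sequence of links $f_1,\dots,f_n$ that together connect every site pair. If $\omega$ is the random set of surviving edges, the *cost* of the plan is
$$\sum_{j=1}^n-\ln\Pr\big[\text{the ends of }f_j\text{ are connected in }\omega\cup\{f_1,\dots,f_{j-1}\}\big].$$
Each probability here is a two-terminal reliability in a contracted network. Every plan costs at least $L$ (Lemma 3.1). We show that some plan costs $O(L)$, and that one can be found.

**Theorem 1.1** *There is an absolute constant $C$ and a randomized polynomial-time algorithm that, with probability at least $3/4$, finds a plan whose cost is*

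*(a) at most $CL$;*

*(b) at most $16L+83k$, and at most $2L+O(k\log k)$;*

*(c) at most $2L+65k$, if all the pairs share a site.*

Case (c) is the classical $k$-terminal reliability problem. The coefficient $2$ is the best possible for plans. Our proof gives $C<13000$, which we have not tried to optimize.

**Corollary 1.2** *In time polynomial in the input size and $1/\varepsilon$, one can compute a number $\hat R$ that satisfies $(1-\varepsilon)R^C\le\hat R\le R$ with probability at least $2/3$.*

Unless NP = RP, the exponent cannot be made arbitrarily close to 1 (Section 7).

### The combinatorial basis: soft packings of cuts

In an ordinary packing, the cuts through an edge may not exceed its cost. In a *soft packing*, defined in Section 3.2, a link may carry any load, but it incurs a charge exponential in that load, and the total charge is limited.

**Theorem 1.3** *Let $Y^*$ be the maximum value of a soft packing. Then*
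$$L\le 2Y^*+11k,\qquad Y^*\le L+O(k\log k),\qquad Y^*\le 8L+35k.$$

### Removing the additive error

A large network can have $L$ far smaller than $k$. Our last theorem lets us discard all but $O(L)$ of the sites. Call a set of nodes *active* if it contains exactly one site of some pair. Let $N$ be the number of active components of $\omega$.

**Theorem 1.4** *For every finite undirected network with independent edge failures, and every list of site pairs with $R>0$,*
$$\mathbf E\big[(55/54)^N\big]\le R^{-2/3}.$$
*In particular, $\mathbf E N\le 37L$.*

Thus failures cannot come only in large bunches. No network serves everyone half the time and falls into many active pieces the rest of the time. This is special to edge failures, since a star whose center can fail does exactly that.

## 2 Related work

### 2.1 Steiner forests

When $p_e=2^{-Mc_e}$ and $M$ is large, $L/(M\ln 2)$ approaches the minimum cost of a Steiner forest under the costs $c$. Our growth procedure adapts the algorithm of [1], in the form given by Goemans and Williamson [11], whose pruning and degree count we also use. A ratio below 2 for Steiner forests was obtained only recently [2].

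### 2.2 Network reliability

Fully polynomial randomized approximation schemes are known for all-terminal unreliability (Karger [16]), for all-terminal reliability (Guo and Jerrum [12]), and for two-terminal reliability (Feng, Fu and Guo [8]). Chen and Liu [5] treat disjoint paths between two sets of terminals. For general pairs, multiplying two-terminal reliabilities gives exponent $k-1$. We know of no published algorithm with a constant exponent, even for $k$-terminal reliability.

### 2.3 Percolation inequalities

Gladkov [9] proved that the square of the probability of connecting three nodes is at most 8 times the product of the three pairwise probabilities. Hutchcroft [14] extended this to any fixed number of nodes. Theorem 1.1(c) is an inequality of this kind for all $k$, with a constant that is only exponential in $k$.

Gladkov and Zimin [10] and Gladkov [9] showed that edges cannot imitate a failing node of degree three. They splice two configurations along the boundary of a component. Our proof of Theorem 1.4 combines that device with a sequential coupling in the manner of Marton [17]. Explorations are used to prove stochastic domination in [20].

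Easo, Severo and Tassion [6] bound a connection probability from below by attaching nodes one at a time, and count components to limit the number of unlikely attachments. Our division into near and far pairs is similar.

## 3 Background

### 3.1 Notation and tools

Let $T$ be the set of sites, $P$ the law of $\omega$, and $q_e=1-p_e$. Components of $\omega$ are called *clusters*. We write $A\leftrightarrow B$ if some cluster meets both $A$ and $B$. Let $\mu$ be $P$ conditioned on serving all pairs. An event is *increasing* if adding edges preserves it. We use three known results.

- **Harris's inequality [13].** The probability that several increasing events all occur is at least the product of their probabilities.
- **The BK inequality [3].** The probability that several increasing events are witnessed by pairwise disjoint sets of surviving edges is at most that product.
- **Two-terminal approximation [8].** For rational $p_e$, one can estimate $\Pr[u\leftrightarrow v]$ within a factor $1\pm\varepsilon$, with failure probability $\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

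**Lemma 3.1** *Every plan costs at least $L$.*

*Proof:* The events in the definition of the cost are increasing. If they all occur, then by induction on $j$ the ends of each $f_j$ are connected in $\omega$, so all pairs are served. Apply Harris's inequality. □

### 3.2 Soft packings

Define the *affinity* of a link $uv$ by
$$a(uv)=\mathbf E\left[\frac{2\cdot\mathbf 1\{u\leftrightarrow v\}}{\text{number of sites in the cluster of }u}\right].$$
This is the probability that $uv$ is chosen when, for each cluster, we choose a uniform spanning tree of the complete graph on its sites. For disjoint $A,B\subseteq T$, let $a(A,B)$ be the total affinity of the links between them. We use the same notation for other link weights.

**Lemma 3.2** *(i) The links inside a nonempty set $U\subseteq T$ have total affinity at most $|U|-1$.*

*(ii) $\Pr[A\leftrightarrow B]\le a(A,B)\le 2|A|\Pr[A\leftrightarrow B]$.*

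*(iii) $\Pr[u\leftrightarrow v]\le (k/2)\,a(uv)$.*

*Proof:* The chosen links form a forest, which gives (i). For (ii), the upper bound holds because the links at any one site contribute at most 2 inside the expectation. The lower bound is asserted, and used, only when $B=T\setminus A$. In that case the spanning tree of a cluster meeting both sets has a link between them. Part (iii) is immediate. □

A set $S$ *separates* a link if it contains exactly one of its ends. Let $\mathcal L$ be a laminar family of nonempty subsets of $T$ containing all singletons, so that $|\mathcal L|<2k$. Assign numbers $y_S\ge0$ to its members, with $y_S=0$ unless $S$ is active. The *load* $y(uv)$ is the sum of $y_S$ over the sets separating $uv$. We call $y$ a *soft packing* if
$$\sum_{uv}a(uv)\,e^{y(uv)}\le 8k.\tag{1}$$
Its *value* is $Y=\sum_S y_S$.

### 3.3 Two combinatorial lemmas

The first lemma is the degree count of [11].

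**Lemma 3.3** *Suppose the vertices of a forest are labeled active or inactive, and no inactive vertex has degree one. Then the degrees of the active vertices sum to at most twice their number.*

*Proof:* Discard the isolated vertices. The remaining average degree is at most two, and every remaining inactive vertex has degree at least two. □

Call a weighted graph *well connected* if, for every partition of its vertices into $j$ parts, the weight between parts is at least $j-1$. A *greedy order* $S_0,\dots,S_n$ of the vertices, as in [18], starts anywhere and always takes next a vertex with the largest weight to its predecessors. Let $\alpha_j$ be that weight for $S_j$.

**Lemma 3.4** *In a well-connected graph, every greedy order has $\alpha_1\cdots\alpha_n\ge e^{-n}$.*

*Proof:* Fix $z$, and suppose $i$ indices $j$ have $\alpha_j\le z$. Break the order just before each of them, obtaining $i+1$ intervals. By the greedy choice, each vertex sends weight at most $z$ to the intervals preceding its own. Hence $i\le zn$. So the $i$th smallest $\alpha_j$ is at least $i/n$, and the product is at least $n!/n^n\ge e^{-n}$. □

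## 4 The algorithm

### 4.1 Overview

We grow cuts around active groups of sites, and the weight of each link grows exponentially with its load. Groups collide when the links among them are heavy enough to hold a fractional spanning tree. We then draw a random forest from these links and prune it. The pruned forest tells us which sites to connect together, and a last step finds a cheap order in which to connect them.

This section gives a plan of cost at most $2Y+11k$. In Section 5.4 we apply it to a subset of the pairs. We work with estimates $w(uv)$ satisfying $a/2\le w\le a$. These are positive, since the network is connected.

### 4.2 Finding a soft packing

We maintain a partition of $T$ into *groups*, and put $x(uv)=w(uv)e^{y(uv)}$. For a collection $\mathcal U$ of at least two groups, let $x(\mathcal U)$ be the total $x$-weight of the links joining different members. Call $\mathcal U$ *tight* if $x(\mathcal U)\ge|\mathcal U|-1$.

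```
1  Make each site a group, and set y = 0.
2  While some collection is tight, merge an inclusion-minimal
   tight collection into one group.
3  If no group is active, stop.
4  Add ln 2 to y_S for every active group S, and go to 2.
```

Each execution of line 4 is a *timestep*. Let $\mathcal L$ consist of all groups ever formed.

**Lemma 4.1** *The procedure stops after $O(1+\log(1/\min w))$ timesteps. At the end, $\sum_{uv}x(uv)\le4k$, so $y$ is a soft packing.*

*Proof:* While the sites of a pair lie in different groups, the $x$-weight of their link quadruples in every timestep. When it reaches 1, the two groups form a tight collection. This bounds the number of timesteps.

Whenever line 2 begins, every collection has $x(\mathcal U)\le4(|\mathcal U|-1)$. Initially this follows from Lemma 3.2(i). Later it holds because nothing was tight before the last timestep. So if line 2 combines $j$ groups into one, the links that become internal weigh at most $4(j-1)$, and their weights never change again. If $g$ groups remain at the end, the links between them weigh at most $g-1$. The total is at most $4(k-1)$. □

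### 4.3 Choosing which sites to connect

A minimal tight collection $\mathcal U$ is well connected under $x$. Indeed, if it is split into $j\ge2$ parts, minimality bounds the weight inside the parts by $|\mathcal U|-j$.

For each merge in line 2, take a greedy order $S_0,\dots,S_n$ of the merged groups. For each $j\ge1$, independently choose a link $f$ between $S_j$ and its predecessors, with probability $x(f)/\alpha_j$. The chosen links form a forest $F$ in which every member of $\mathcal L$ induces a tree. Write $x^F$ for $\prod_{f\in F}x(f)$. By Lemma 3.4,
$$\Pr[F\text{ is chosen}]\le e^k x^F.\tag{2}$$

Now prune. While some inactive $S\in\mathcal L$ separates exactly one remaining link, delete that link. Let $H$ be the resulting forest, and let $\mathcal P$ be the partition of $T$ into its components. For $B\subseteq T$, let $\operatorname{tree}(B)$ be the sum of $w^{H'}$ over all trees $H'$ of links with vertex set $B$.

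**Lemma 4.2** *Every site pair lies within one part of $\mathcal P$. With probability at least $15/16$,*
$$-\sum_{B\in\mathcal P}\ln\operatorname{tree}(B)\le2Y+7k.$$

*Proof:* The final groups are inactive, so $F$ connects every pair. The path joining a pair crosses an inactive set an even number of times, so pruning never breaks it.

Contract the groups present in any one timestep. Then $H$ becomes a forest with no inactive vertex of degree one. Applying Lemma 3.3 and summing over timesteps gives $\sum_{f\in H}y(f)\le2Y$. Hence $x^H\le e^{2Y}w^H$.

By Lemma 4.1, the sum of $x^F$ over all $F\supseteq H$ is at most $x^H\prod_f(1+x(f))\le e^{4k}x^H$. With (2), we find that any fixed partition $\mathcal P$ is produced with probability at most
$$e^{5k+2Y}\prod_{B\in\mathcal P}\operatorname{tree}(B).\tag{3}$$

Next we count the possible partitions. Let $\mathcal D$ be the family of sets that caused deletions. No link of $H$ is separated by a member of $\mathcal D$. Conversely, suppose pruning breaks the path of $F$ from $u$ to $v$. The set responsible for the first deletion on this path is crossed by it exactly once, and so separates $u$ from $v$. Thus two sites share a part exactly when they share a final group and no member of $\mathcal D$ separates them.

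Singletons are active, so there are at most $2^{k-1}$ choices for $\mathcal D$, and hence for $\mathcal P$. With probability at least $15/16$, the partition produced therefore has probability at least $2^{-k-3}\ge e^{-2k}$. Compare this with (3). □

### 4.4 Ordering the connections

**Lemma 4.3** *For any $B\subseteq T$, we can find a sequence of links that connects $B$ and costs at most $-\ln\operatorname{tree}(B)+4|B|$.*

*Proof:* Let $n=|B|$, and start with singleton blocks. Repeatedly choose a collection $\mathcal U$ of at least two blocks that maximizes the density $\rho=w(\mathcal U)/(|\mathcal U|-1)$. It is well connected under $w/\rho$. Take a greedy order $S_0,S_1,\dots$ that starts at a largest block. Output a link from each $S_j$ to $S_0$ in turn, and merge $\mathcal U$.

The densities never increase, because a denser collection after a merge would expand to a denser collection before it. List them as $\rho_1\ge\dots\ge\rho_{n-1}$, repeating each $|\mathcal U|-1$ times.

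Put $S_{<j}=S_0\cup\dots\cup S_{j-1}$. When the link for $S_j$ is output, earlier links already connect each of $S_j$ and $S_{<j}$. By Lemma 3.2(ii), this link succeeds with probability at least $w(S_j,S_{<j})/(2|S_j|)$.

The product of all the sizes $|S_j|$ that occur is at most $2^{n-1}/n$. This follows by induction: joining sets of sizes $s\le t$ gives
$$s\cdot\frac{2^{s-1}}s\cdot\frac{2^{t-1}}t\le\frac{2^{s+t-1}}{s+t}.$$
So by Lemma 3.4 the total cost is at most $-\sum_i\ln\rho_i+(1+\ln4)n$.

For a link $f$ inside $B$, let $\rho(f)$ be the density of the merge that unites its ends. Then $\sum_f w(f)/\rho(f)=n-1$. When $n-i$ blocks remain, a spanning tree $H'$ has at most $i$ links inside blocks. Since the densities do not increase, $\prod_{f\in H'}\rho(f)\le\prod_i\rho_i$. Therefore
$$\operatorname{tree}(B)\le\prod_i\rho_i\prod_f\left(1+\frac{w(f)}{\rho(f)}\right)\le e^n\prod_i\rho_i.$$
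The lemma follows because $2+\ln4<4$. □

Concatenate these sequences over the parts of $\mathcal P$. Extra earlier links only lower costs. So with probability at least $15/16$ we obtain a plan with
$$\text{cost}\le2Y+11k.\tag{4}$$
Together with Lemma 3.1, this proves the first inequality of Theorem 1.3.

## 5 The proof

### 5.1 Colliding trees

To bound $Y$ by $L$, we draw a configuration from $\mu$ and grow trees in it. Each set $S$ is given a budget of $y_S$ units of surprise. The total surprise is at most $L$, and we show that trees seldom collide with much of their budget unspent.

Fix a soft packing $y$. As in [1], an edge may be replaced by a path whose survival probabilities multiply to $p_e$. So assume every $p_e\ge1/2$.

Each site owns a tree, initially just itself. There is one *stage* for each $S$ with $y_S>0$, and subsets come before supersets. We say $S$ has *collided* if a revealed surviving edge joins the tree of a site in $S$ to the tree of a site outside $S$. Stage $S$ sets $c_S=1$. It then repeats the following steps while $c_S\ge2e^{-y_S}$ and $S$ has not collided.

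1. Reveal a new edge touching the tree of a site in $S$.
2. Let $\ell$ be the conditional $\mu$-probability of the observed outcome, divided by its $P$-probability. Replace $c_S$ by $\min(1,c_S/\ell)$.
3. If the edge survives and its other end is in no tree, add it to the tree.

An edge is always available in step 1. Otherwise the active set $S$ would be cut off from the other sites, which is impossible under $\mu$.

Since $\mu$ conditions on an increasing event, $\ell\le1$ for a failed edge. For a surviving edge, $\ell\le2$. So at the end of the stage, the unspent factor $D_S=c_Se^{y_S}$ is at least 1. It is less than 2 unless the stage ends with $S$ collided.

**Lemma 5.1** $\;Y\le L+2k+\sum_S\mathbf E\ln D_S$.

*Proof:* The product of the factors $\ell$ over all stages is the ratio of the probabilities of the history under $\mu$ and under $P$. It is at most $1/R$.

Within stage $S$, let $\Lambda$ be the running product of its factors. The final value of $1/c_S$ is the final value of $\Lambda$ times the maximum value of $1/\Lambda$. Under $\mu$, the process $1/\Lambda$ is a nonnegative supermartingale starting at 1. Its maximum exceeds $z$ with probability at most $1/z$, so the expected logarithm of that maximum is at most 1.

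Hence $\sum_S\mathbf E\ln(1/c_S)\le L+2k$. Finally, $y_S=\ln(1/c_S)+\ln D_S$. □

**Lemma 5.2** *After the exploration, keep each stage $S$ independently with probability $c_S$. Let $\xi$ be the set of surviving edges revealed in kept stages. Then $\Pr[\xi\in\mathcal A]\le P(\mathcal A)$ for every increasing event $\mathcal A$.*

*Proof:* At any moment, form a random edge set by keeping stages with their current probabilities and adding an independent $P$-sample of the unrevealed edges. Let $\Phi$ be the probability, given the history, that this set is in $\mathcal A$. Initially $\Phi=P(\mathcal A)$, and at the end the set contains $\xi$. So it suffices to show that $\Phi$ is a supermartingale.

Suppose the current stage has value $c$ and is about to reveal $e$. Let $\phi_0\le\phi_1\le\phi_2$ be the probabilities of $\mathcal A$ in three cases, respectively:

- the stage is dropped and $e$ is absent;
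- the stage is kept and $e$ is absent;
- the stage is kept and $e$ is present.

Before the step,
$$\Phi\ge\phi_0+cq_e(\phi_1-\phi_0)+cp_e(\phi_2-\phi_0).$$
After it, $\Phi$ equals $\phi_0+c'(\phi_1-\phi_0)$ if $e$ fails and $\phi_0+c'(\phi_2-\phi_0)$ if $e$ survives, where $c'\le c/\ell$. By the definition of $\ell$, the expectation is at most the right side above. □

**Lemma 5.3** *Every soft packing has $Y\le L+O(k\log k)$. If all pairs share a site, the packing of Section 4.2 has $Y\le L+26k$.*

*Proof:* Let $I_S$ indicate that stage $S$ ends with $S$ collided. In that case, select sites $u\in S$ and $v\notin S$ whose trees are joined.

Each edge on the resulting path from $u$ to $v$ was revealed in the stage of a set containing $u$ or $v$. Sets containing both come after $S$. Let $\mathcal S$ be the family of stages, up to and including $S$, that separate $uv$. If they are all kept, then $\xi$ connects $u$ to $v$. Given the exploration, this happens with probability
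$$\prod_{S'\in\mathcal S}c_{S'}\ge D_S\exp\Big(-\sum_{S'\in\mathcal S}y_{S'}\Big).\tag{5}$$

The last sum is at most $y(uv)$. Apply Lemma 5.2 to each event $u\leftrightarrow v$, and then use Lemma 3.2(iii) and (1):
$$\mathbf E[I_SD_S]\le\sum_{uv}e^{y(uv)}\Pr[u\leftrightarrow v]\le4k^2.$$
By Jensen's inequality, $\mathbf E\ln D_S\le\ln(2+4k^2)$. Lemma 5.1 now gives the first claim.

If all pairs share a site, every group other than $T$ is active. So $e^{y(uv)}=4^{t(uv)}$, where $t(uv)$ is the number of timesteps for which $u$ and $v$ were in different groups. Let $t_S$ be the last timestep in which $S$ grew, and run the stages in order of $t_S$. The sum in (5) is then at most $2t_S\ln2$. Apply Lemma 5.2 to the single event $S\leftrightarrow T\setminus S$, and use Lemma 3.2(ii):
$$\mathbf E[I_SD_S]\le4^{t_S}a(S,T\setminus S).$$

The stages containing $u$ but not $v$ have distinct values $t_S\le t(uv)$. Summing two geometric series for each link, we get $\sum_S\mathbf E[I_SD_S]\le\frac83\cdot8k<22k$. Since $\ln D_S\le1+I_SD_S$, Lemma 5.1 gives the second claim. □

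### 5.2 A linear error for arbitrary pairs

For arbitrary pairs, we reduce the additive error to $O(k)$ at the expense of the leading constant. The tool is a random $T$-join in the sense of Edmonds and Johnson [7].

**Lemma 5.4** *Every soft packing has $Y\le8L+35k$.*

*Proof:* Select each site pair with probability $1/2$. Let $X$ be the set of sites in an odd number of selected pairs. For an active $S$, the size $|S\cap X|$ is odd with probability $1/2$. Fix a selection for which the sets with $|S\cap X|$ odd have total $y$-value at least $Y/2$.

For $u\in S\in\mathcal L$, the *chain* $\gamma=(u,S)$ consists of the members of $\mathcal L$ between its bottom $\{u\}$ and its top $S$, inclusive. Its length $\lambda_\gamma$ is their total $y$-value. Let $A_\gamma$ be the event $u\leftrightarrow T\setminus S$.

Suppose $\omega$ serves all pairs. The symmetric difference of paths joining the selected pairs has odd degree exactly on $X$. So $\omega$ contains edge-disjoint paths that pair up $X$. Call $S$ *crossed* if it separates the ends of one of these paths. Every set with $|S\cap X|$ odd is crossed.

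Repeatedly take a maximal crossed set $S$ not yet covered, and a path with exactly one end $u$ in $S$. Cover the chain $(u,S)$. By laminarity and maximality, the resulting chains are disjoint, so each path is used by at most two of them. Keep a longest chain for each path used. We obtain a family $\Gamma$ of disjoint chains, of total length at least $Y/4$, whose events have disjoint witnesses.

A family of disjoint chains is determined by its set of bottoms and its set of tops. So there are at most $8^k$ families. By the BK inequality,
$$R\le8^k\max_\Gamma\prod_{\gamma\in\Gamma}P(A_\gamma),\tag{6}$$
where $\Gamma$ ranges over the families of total length at least $Y/4$.

Fix such a $\Gamma$. Let $y_\gamma(f)$ be the part of the load of $f$ that comes from $\gamma=(u,S)$. On $A_\gamma$, the cluster of $u$ contains a site $v\notin S$, and $y_\gamma(uv)=\lambda_\gamma$. For every other site $z$ of that cluster, one of the links $uz$ and $zv$ has $y_\gamma\ge\lambda_\gamma/2$. If the cluster has $n$ sites, this gives $n-1$ such links, and $(n-1)\cdot2/n\ge1$. Hence
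$$P(A_\gamma)\le\sum_{f:\ y_\gamma(f)\ge\lambda_\gamma/2}a(f).$$

The function $e^t-1$ is superadditive for $t\ge0$, and the chains are disjoint. Therefore
$$\sum_\gamma P(A_\gamma)\big(e^{\lambda_\gamma/2}-1\big)\le\sum_fa(f)\sum_\gamma\big(e^{y_\gamma(f)}-1\big)\le8k.$$
So the numbers $P(A_\gamma)e^{\lambda_\gamma/2}$, of which there are at most $k$, sum to at most $9k$. The inequality $z\le9e^{z/9-1}$ bounds their product by $9^k$. By (6), $R\le72^ke^{-Y/8}$, and $8\ln72<35$. □

This completes the proof of Theorem 1.3.

### 5.3 Counting active clusters

The idea behind Theorem 1.4 is as follows. Take a configuration with many active clusters, and repair it by adding edges. This costs about $L$ in relative entropy. Then undo the repair around a few randomly marked clusters. By Lemma 3.3, few other active clusters appear. The marked clusters are now a conspicuously large fraction of the active ones, and that requires much relative entropy.

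We write $D(\cdot\|\cdot)$ for relative entropy. We use its chain rule, its convexity, and the variational inequality
$$\mathbf E_\pi g\le D(\pi\|\pi')+\ln\mathbf E_{\pi'}e^g.$$
Let $d_q(z)$ be the relative entropy of a coin of bias $z$ with respect to a coin of bias $q$.

**Lemma 5.5** *If $0\le\beta\le q\le\alpha<1$ and $q>0$, then $d_q(q\beta/\alpha)\le2d_q(\beta)+2d_q(\alpha)$.*

*Proof:* The case $\beta=0$ is trivial. Substituting $\sigma=qe^{-st}$ in $d_q(z)=\int_q^z\frac{z-\sigma}{\sigma(1-\sigma)}\,d\sigma$ gives $d_q(qe^{-s})=s^2h(s)$, where
$$h(s)=\int_0^1\frac{1-e^{-s(1-t)}}{s}\cdot\frac{q}{e^{st}-q}\,dt.$$
Both factors are nonnegative and nonincreasing in $s$ for $s>\ln q$, so $h$ is nonincreasing. Write $\beta=qe^{-s_1}$ and $\alpha=qe^{s_2}$. Then
$$(s_1+s_2)^2h(s_1+s_2)\le2s_1^2h(s_1)+2s_2^2h(-s_2).\qquad\square$$

*Proof of Theorem 1.4:* By continuity, assume $0<p_e<1$ for all $e$. Put $\theta=1/54$ and $Z=\mathbf E_P(1+\theta)^N$.

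In this proof, draw $\omega$ from the law $\nu(\omega)=P(\omega)(1+\theta)^{N(\omega)}/Z$. Mark each active cluster independently with probability $\theta/(1+\theta)$. Let $\mathcal W$ be the family of node sets of the marked clusters, let $I$ be the set of edges touching them, and let $r=\mathbf E|\mathcal W|$.

The pair $(\omega,\mathcal W)$ has probability $P(\omega)\theta^{|\mathcal W|}/Z$. Whether the members of $\mathcal W$ are active clusters depends only on $\omega_I$. So, given $(\mathcal W,\omega_I)$, the remaining edges have their original product law. Also
$$D(\nu\|P)=\ln(1+\theta)\,\mathbf E_\nu N-\ln Z\le(1+\theta)r-\ln Z.\tag{7}$$

*The repair.* We build a configuration $\eta\supseteq\omega$ edge by edge, in a fixed order, without looking at the marks. Let $\alpha_e$ be the $\nu$-probability that $e$ fails, given the earlier coordinates of $\omega$. Let $\beta_e$ be the $\mu$-probability that $e$ fails, given the earlier coordinates of $\eta$. Adding an edge never increases $N$, and serving all pairs is an increasing event, so $\beta_e\le q_e\le\alpha_e$.

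If $e$ survives in $\omega$, it survives in $\eta$. Otherwise, using a fresh coin, let it fail in $\eta$ with probability $\beta_e/\alpha_e$. Given the earlier coordinates of both configurations, $e$ then fails in $\eta$ with probability $\beta_e$. Hence $\eta$ has law $\mu$.

*The splice.* Let $\zeta$ agree with $\omega$ on $I$ and with $\eta$ elsewhere. The members of $\mathcal W$ are active clusters of $\zeta$. Let $\Delta$ be the relative entropy of the law of $(\zeta,\mathcal W)$ with respect to that of $(\omega,\mathcal W)$.

*An upper bound on $\Delta$.* The two laws have the same marginal on $(\mathcal W,\omega_I)$. Condition on this marginal and on the earlier coordinates of $\omega$ and $\eta$. An edge $e\notin I$ then fails in $\omega$ with probability $q_e$, so it fails in $\zeta$ with probability $q_e\beta_e/\alpha_e$. Convexity allows this extra conditioning in the chain rule, and we get
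$$\Delta\le\mathbf E\sum_{e\notin I}d_{q_e}(q_e\beta_e/\alpha_e).$$
Extend the sum to all edges, apply Lemma 5.5, and use the chain rule again. Since $D(\mu\|P)=L$, we obtain
$$\Delta\le2L+2D(\nu\|P).\tag{8}$$

*A lower bound on $\Delta$.* Choose, as a function of $(\omega,\eta)$ alone, a minimal set of edges of $\eta$ whose addition to $\omega$ serves all pairs. These edges form a forest on the clusters of $\omega$. By minimality, no inactive cluster has degree one. Given $(\omega,\eta)$, all active clusters are equally likely to be marked. So by Lemma 3.3, the total degree of the marked clusters has expectation at most $2r$.

Delete the marked clusters from this forest. Each remaining piece is connected in $\zeta$. A piece that is an entire tree of the forest is inactive, and the number of other pieces is at most the total marked degree. A union of inactive sets is inactive, so each unmarked active cluster of $\zeta$ contains one of those other pieces. Thus
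$$\mathbf E\big[N(\zeta)-|\mathcal W|\big]\le2r.$$

Define $g$ by
$$e^{g(\omega,\mathcal W)}=(2/3)^{N(\omega)-|\mathcal W|}\,(3\theta)^{-|\mathcal W|}.$$
The binomial theorem gives $\mathbf E\,e^{g(\omega,\mathcal W)}=1/Z$. On the other hand,
$$\mathbf E\,g(\zeta,\mathcal W)\ge2r\ln(2/3)+r\ln18=r\ln8.$$
By the variational inequality,
$$\Delta\ge r\ln8+\ln Z.\tag{9}$$

Since $\ln8>2(1+\theta)$, inequalities (7), (8) and (9) give $3\ln Z\le2L$. Jensen's inequality then gives $\mathbf E_PN\le\frac23L/\ln(55/54)\le37L$. □

### 5.4 Near and far pairs

We now prove Theorem 1.1. List the site pairs in any order. Let $g_i$ be the probability that the $i$th pair is not connected by $\omega$ together with the earlier pairs, regarded as links. For a fixed $\omega$, the pairs that fail in this sense form a forest on the active clusters. By Theorem 1.4,
$$\sum_ig_i\le\mathbf EN\le\min(k,37L).\tag{10}$$

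Estimate each $g_i$ to within $0.1$ by sampling. Call the pair *far* if its estimate exceeds $0.6$, and *near* otherwise. Run the algorithm of Section 4 on the instance consisting of the far pairs, if there are any. Then append the near pairs to its plan in their original order.

A near pair has $g_i\le0.7$. The links preceding it connect all earlier pairs, so it costs at most $-\ln(1-g_i)\le2g_i$. The near pairs therefore cost at most $\min(2k,74L)$ in total.

A far pair has $g_i>1/2$. By (10), the far instance has $k'\le\min(k,148L)$ sites, and its reliability is at least $R$. By (4) and Lemma 5.4, its plan costs at most $16L+81k'$. This proves (a), with $C=16+81\cdot148+74$, and the first bound in (b).

Using Lemma 5.3 in place of Lemma 5.4 gives the second bound in (b). It also gives (c), since the far pairs share a site whenever all pairs do. We allow failure probability $1/8$ for all the estimates together and $1/16$ for Lemma 4.2. □

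## 6 Implementation issues

### 6.1 Estimating affinities and costs

The affinity $a(uv)$ is $\Pr[u\leftrightarrow v]$ times the conditional mean, given $u\leftrightarrow v$, of a quantity in $[2/k,1]$. Polynomially many nearly exact samples from the conditional law suffice to estimate that mean.

We generate the samples edge by edge, as in [15]. The conditional probability that the next edge survives is $p_e$ times a ratio of two-terminal reliabilities, in networks obtained by deletion and contraction. Thus [8] yields $a(uv)$ within a factor $1\pm\frac14$, and we let $w(uv)$ be $4/5$ of the estimate. Since $a(uv)\ge(2/k)\prod_ep_e$, Lemma 4.1 bounds the number of timesteps by a polynomial.

For Corollary 1.2, estimate the two-terminal reliabilities in the plan, multiply them, and scale down slightly. With probability at least $11/12$, the result lies between $(1-\varepsilon)e^{-\text{cost}}$ and $e^{-\text{cost}}$. Now apply Lemma 3.1 and Theorem 1.1(a).

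### 6.2 Finding dense collections

Maximizing $x(\mathcal U)-|\mathcal U|$ over the collections containing two given groups is a minimum-cut problem [19]. Trying every pair of groups finds a tight collection if there is one. To make it minimal, repeat the test inside it with one group omitted, until no omission succeeds. The same test, with a search over $\rho$, finds the densest collections needed in Lemma 4.3.

## 7 Remarks

The coefficient 2 in Theorem 1.1 cannot be lowered. Take a star whose $k$ leaves must all be connected, with survival probability $p$ on each edge. Then $L=k\ln(1/p)$. Any plan has $k-1$ links joining sites not connected by earlier links, and each of these needs two surviving edges. So the plan costs at least $2(k-1)\ln(1/(kp))$. As $p\to0$, the ratio of this bound to $L$ tends to $2-2/k$, the factor of [1].

Some loss in the exponent is unavoidable for any efficient method, unless NP = RP. With $m$ edges and $p_e=2^{-Mc_e}$, we have $2^{-M\cdot\mathrm{OPT}}\le R\le2^{m-M\cdot\mathrm{OPT}}$, where OPT is the minimum cost of a Steiner forest. That cost is NP-hard to approximate within some constant, even for Steiner trees with edge costs 1 and 2 [4].

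When $R$ is very close to 1, Theorem 1.1(a) still holds, but the factor $1-\varepsilon$ in Corollary 1.2 can swamp $1-R$. Evaluating the cost of a plan to small relative error then calls for two-terminal *un*reliabilities, whose approximation is #BIS-hard [8].

We do not know whether a plan of cost $2L+O(k)$ exists for arbitrary pairs, nor the best value of $C$. It also remains open whether a constant exponent is attainable when a client may demand several edge-disjoint paths.
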